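\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\ip}[2]{\langle#1,#2\rangle}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Rd}{\mathbb{R}^d}
\newcommand{\R}{\mathtt{R}}
\newcommand{\Rn}{\mathtt{R}_n}
\newcommand{\RE}{\mathtt{RE}}
\newcommand{\REn}{\mathtt{RE}_n}
\newcommand{\err}{\mathcal{E}_n}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\bX}{\mathbb{X}}

\title{On Rank Energy Statistics with Fractal Targets: Injectivity, Parametric Convergence, and Change Point Detection}
\author{Claude}
\date{Autonomous unpublished manuscript}

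\begin{document}
\maketitle

\begin{abstract}
The rank energy compares two samples after optimally transporting their union to a fixed target measure, usually the uniform measure on $[0,1]^d$. It is exactly distribution-free, but it is believed to suffer from the curse of dimensionality. The usual remedy, entropic regularization, gives up exact distribution-freeness. We show that the curse is real and that it is caused by the target. For the cube and $d\ge4$, the minimax rate for estimating the squared rank energy over densities bounded above and below is $n^{-1/d+o(1)}$. For an explicit Cantor measure as target, the unregularized rank map is still injective and the statistic is still exactly distribution-free. On the same class of densities, both now converge at the rate $Cd^{7/4}n^{-1/2}$, with $C$ an absolute constant. No smoothness is assumed. The parametric rate holds for every regular target of dimension less than $1/2$, and it follows from a strong convexity property of the Kantorovich dual in a H\"older norm. A second Cantor target gives the rate $n^{-1/2+o(1)}$ for all bounded densities with polynomially decaying tails. We deduce finite-sample guarantees for sliding-window change point detection with a distribution-free threshold.
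\end{abstract}

\section{Introduction}

A change point detector for a multivariate sequence needs a threshold that can be set without knowing the distribution of the data. It also needs a statistic that is close to its population value on windows of moderate length. Multivariate ranks defined by optimal transport (OT) \cite{cghh,hallin} meet the first requirement. In particular, the null law of the rank energy of Deb and Sen \cite{debsen} is the same for all absolutely continuous distributions.

Werenski, Masud, Murphy and Aeron \cite{source} argue that the rank energy fails the second requirement, because OT maps are hard to estimate in high dimension. They use instead the soft rank energy \cite{masud}, which is built from entropic OT. They prove that it converges at the rate $n^{-1/2}$, and observe numerically that it is only approximately distribution-free. In closing, they ask what role the target measure plays, and whether a target other than the uniform measure on the cube could lead to better convergence.

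We show that the target decides whether there is a curse of dimensionality at all. A target of low dimension should make ranks easier to estimate. The difficulty is that the obvious candidates, finite sets and subspaces, make the rank map many-to-one, and the statistic is then blind to some changes. Low dimension and injectivity are nevertheless compatible. A convex function fails to be differentiable only on a countable union of almost flat sets, and a Cantor set of arbitrarily small dimension can be far from flat at every scale. Our contributions are as follows.

\begin{enumerate}
\item \textbf{The Curse of Dimensionality for the Cube}: Theorem \ref{thm:cube} shows that, with the usual target, no estimator of the squared rank energy improves on the exponent $1/d$. The plug-in estimator attains this exponent when $d\geq4$.

\item \textbf{Low-Dimensional Targets with Injective Ranks}: Theorem \ref{thm:sep} gives explicit targets of dimension $1/3$ and $0$ in $\Rd$ for which the rank energy separates all absolutely continuous distributions and is exactly distribution-free.

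\item \textbf{Parametric Convergence without Regularization}: Theorem \ref{thm:main}, our main result, proves the rate $n^{-1/2}$ for the sample ranks and the squared sample rank energy in every dimension, with a constant that is polynomial in $d$. To our knowledge, this is the first injective OT rank map with a parametric rate in arbitrary dimension over a class of densities with no smoothness. Theorem \ref{thm:general} gives a nearly parametric rate for disconnected supports and heavy tails.

\item \textbf{Applications to Change Point Detection}: Corollary \ref{cor:cpd} gives a distribution-free threshold and a uniform error bound for the whole sliding-window sequence.
\end{enumerate}

\section{Overview of Change Point Detection}\label{sec:cpd}

Let $X_1,\dots,X_T\in\Rd$ be independent, with a law that is constant on consecutive segments. The last index of a segment, other than $T$, is a change point. For a window length $n$, the sliding-window method computes a two-sample statistic $z_t$ between $\{X_{t-n+1},\dots,X_t\}$ and $\{X_{t+1},\dots,X_{t+n}\}$. It raises an alarm when $z_t$ exceeds a threshold $\eta$.

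Write $P_t^-$ and $P_t^+$ for the averages of the laws in the two halves of the window. False alarms are governed by the law of $z_t$ when the window lies in one segment. Detection is governed by the distance from $z_t$ to its population value at $(P_t^-,P_t^+)$. Since a half window can meet several segments, we prove our convergence results for observations that need not be identically distributed.

\section{Background}

\subsection{Optimal Transport and Rank Energy}

A \emph{target} is a probability measure $Q$ on $\Rd$ with compact support $S$. For every absolutely continuous $P$ there is a $P$-almost everywhere unique map $\R=\nabla\phi$, with $\phi$ convex, such that $\R\#P=Q$ \cite{mccann95}. This is the \emph{rank map} of $P$. Its existence requires no regularity of $Q$.

\begin{definition}[\cite{debsen}, with a general target]
Let $P_X,P_Y$ be absolutely continuous and let $\R$ be the rank map of $P=(P_X+P_Y)/2$. For independent $X,X'\sim P_X$ and $Y,Y'\sim P_Y$, the \emph{rank energy} $\RE=\RE(P_X,P_Y)$ is given by
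\[
\RE^2=2\E\norm{\R(X)-\R(Y)}-\E\norm{\R(X)-\R(X')}-\E\norm{\R(Y)-\R(Y')}.
\]
\end{definition}

Put $\mu=\R\#P_X-\R\#P_Y$. There is a constant $c_d>0$ such that \cite{szekely}
\begin{equation}\label{eq:fourier}
\RE^2=-\iint\norm{u-u'}\,d\mu(u)\,d\mu(u')=c_d\int\frac{|\hat\mu(\omega)|^2}{\norm{\omega}^{d+1}}\,d\omega .
\end{equation}
Throughout, $p$ is the density of $P$, balls $B(u,r)$ are closed, and $C$ denotes an absolute constant that may change from line to line. Subscripts indicate dependence on parameters.

\subsection{Fractal Targets}

\begin{definition}
A target with $S\subset B(0,1)$ is \emph{$(s,M)$-regular} if $Q(B(u,r))\ge r^s/M$ for all $u\in S$ and $0<r\le2$.
\end{definition}

\begin{definition}\label{def:simplex}
Let $a_0,\dots,a_d$ be the vertices of a regular simplex inscribed in the unit sphere. Let $r_0=1$ and $0<r_k\le(d+1)^{-3}r_{k-1}$ for $k\geq1$. The associated \emph{simplex target} is the law of
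\[
U=\sum_{k\ge1}(r_{k-1}-r_k)\,a_{\xi_k},
\]
where the $\xi_k$ are independent and uniform on $\{0,\dots,d\}$. We write $Q_\star$ for the choice $r_k=(d+1)^{-3k}$ and $Q_\circ$ for the choice $r_k=(d+1)^{-3k^2}$.
\end{definition}

Fixing $\xi_1,\dots,\xi_k$ determines a subset of $S$, which we call a \emph{cell of level $k$}. It has mass $(d+1)^{-k}$, lies in a ball of radius $r_k$, and splits into $d+1$ \emph{children}. Taking the least $k$ with $2r_k\le r$ shows that $Q_\star$ is $(1/3,\,2d+2)$-regular. The support of $Q_\circ$ has box dimension zero.

\subsection{Estimating the Rank Energy from Samples}

Let $X_1,\dots,X_n,Y_1,\dots,Y_n$ be independent. Assume that the laws of the $X_i$ average to $P_X$ and that those of the $Y_i$ average to $P_Y$. Put $N=2n$, and let $Z_1,\dots,Z_N$ be the pooled sample. Draw $U_1,\dots,U_N$ i.i.d.\ from $Q$, independently of the data. The \emph{sample rank map} $\Rn$ is the bijection from the $Z_i$ to the $U_j$ that minimizes $\sum_i\norm{Z_i-\Rn(Z_i)}^2$. The \emph{sample rank energy} is given by
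\begin{align*}
\REn^2=\frac1{n^2}\sum_{i,j=1}^n\Big(&2\norm{\Rn(X_i)-\Rn(Y_j)}-\norm{\Rn(X_i)-\Rn(X_j)}\\
&-\norm{\Rn(Y_i)-\Rn(Y_j)}\Big).
\end{align*}
This is the unregularized estimator of \cite{source}, and only the law of the $U_j$ has changed. We measure the error of the ranks by
\[
\err=\frac1N\sum_{i=1}^N\norm{\Rn(Z_i)-\R(Z_i)}.
\]

\section{Utilizing Fractal Targets for Change Point Detection}\label{sec:main}

\subsection{The Curse of Dimensionality for the Cube}

The evidence for a curse in \cite{source} is the lower bound of H\"utter and Rigollet \cite{hutter} for estimating an OT map. A scalar functional can be much easier to estimate than the map from which it is built, so that bound does not decide the question. The next theorem does. Let $\mathcal C_d$ be the set of pairs $(P_X,P_Y)$ of laws on $[0,1]^d$ with densities between $1/2$ and $2$.

\begin{theorem}\label{thm:cube}
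Let $d\ge2$, let $Q$ be uniform on $[0,1]^d$, and let each of the two samples be i.i.d. For every $\gamma>0$ and all sufficiently large $n$, the following hold.
\begin{enumerate}
\item[(a)] Every estimator $\hat F$, randomized or not, satisfies
\[
\sup_{\mathcal C_d}\E|\hat F-\RE^2|\ge n^{-1/d-\gamma}.
\]
\item[(b)] Every test of $P_X=P_Y$ against $\RE^2\ge c_dn^{-4/d}$ has worst-case error probabilities over $\mathcal C_d$ whose sum is at least $1/2$.
\item[(c)] If $d\ge5$, then $\sup_{\mathcal C_d}\E|\REn^2-\RE^2|\le C_dn^{-1/d}$. If $d=4$, the same holds with an extra factor $\sqrt{\log n}$.
\end{enumerate}
\end{theorem}

The proof is in Section \ref{pf:cube}. The rank maps used for the lower bounds are uniformly bi-Lipschitz, so the Lipschitz hypothesis of \cite[Theorem 4.4]{source} does not remove the curse.

\subsection{Injectivity and Distribution-Freeness}

If $Q$ has an atom, then $\R$ is constant on a set of positive mass. If $Q$ lies in a hyperplane, then $\R$ is constant along a family of lines. In both cases there are distinct laws with zero rank energy. Simplex targets have no such defect.

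\begin{theorem}\label{thm:sep}
Let $Q$ be a simplex target and let $P_X,P_Y$ be absolutely continuous.
\begin{enumerate}
\item[(a)] The rank map is injective on a Borel set of full $P$-measure, and $\RE(P_X,P_Y)=0$ if and only if $P_X=P_Y$.
\item[(b)] If $Z_1,\dots,Z_N$ are i.i.d., then $\Rn(Z_1),\dots,\Rn(Z_N)$ are i.i.d.\ with law $Q$. In particular, the null law of $\REn$ does not depend on $P$.
\item[(c)] If $Q=Q_\star$ and $P$ is supported in $B(0,D)$, then
\[
W_1(P_X,P_Y)\le C_d\,D\,\RE(P_X,P_Y)^{\gamma_d}
\]
for some $\gamma_d>0$, where $W_1$ is the Wasserstein-1 distance.
\end{enumerate}
\end{theorem}

The proof is in Section \ref{pf:sep}. Part (b) is the symmetry argument of \cite{debsen,hallin}. It is known that an optimal map starting from $Q$ exists whenever $Q$ charges no hypersurface that is the graph of a difference of convex functions \cite{zajicek,gigli}. We prove a quantitative form of this for simplex targets, which gives both (a) and (c).

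\subsection{Statistical Properties}

For an integrable function $g$ of bounded variation, let $V(g)$ be the total variation of its gradient. Thus $V(g)=\int\norm{\nabla g}$ for smooth $g$, and $V(\mathbf 1_K)$ is the perimeter of a convex body $K$. Our main result assumes that
\begin{equation}\label{eq:class}
g/\kappa\le p\le g\quad\text{for a log-concave $g$ supported in $B(0,D)$ with } V(g)\le A .
\end{equation}
This includes every density that is bounded above and below on a convex body and vanishes outside it.

\begin{theorem}\label{thm:main}
Let $Q$ be $(s,M)$-regular with $0<s<1/2$, and assume \eqref{eq:class}. For every $n\geq1$ and $y\ge1$, with probability at least $1-e^{-y}$,
\[
\err+|\REn^2-\RE^2|\le C_s\sqrt{\frac{\kappa AD\,M(M+y)}{n}},
\]
where $C_s$ depends only on $s$. In particular, for $Q=Q_\star$ and every $d$,
\begin{equation}\label{eq:headline}
\sup_{\mathcal C_d}\ \E\Big[\err+|\REn^2-\RE^2|\Big]\le\frac{C\,d^{7/4}}{\sqrt n}.
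\end{equation}
\end{theorem}

Theorem \ref{thm:cube}(a) and \eqref{eq:headline} concern the same class of distributions and differ only in the target. The bound for the soft rank energy with regularization $\varepsilon$ in \cite[Theorem 4.6]{source} has the same order in $n$ as \eqref{eq:headline}. It contains the factor $\exp(22r^2/\varepsilon)$, where $r$ is the radius of the support, and on $\mathcal C_d$ this is exponential in $d/\varepsilon$.

The proof is in Section \ref{pf:main}. We describe its main ingredient here. If $P$ is supported in $B(0,D)$, Kantorovich duality provides potentials with $\R=\nabla\phi$ and
\begin{equation}\label{eq:potentials}
\phi(x)=\max_{u\in S}\{\ip xu-\psi(u)\},\qquad \psi(u)=\max_{\norm x\le D}\{\ip xu-\phi(x)\}.
\end{equation}
For a continuous function $w$ on $S$, put
\[
f_w(x)=\max_{u\in S}\{\ip xu-\psi(u)+w(u)\}-\phi(x),\qquad \cB(w)=\int f_w\,dP-\int w\,dQ .
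\]
Then $\cB(w)$ is the increase in the dual objective when $\psi$ is replaced by $\psi-w$. It is nonnegative, since $f_w\ge w\circ\R$.

\begin{proposition}\label{prop:holder}
Under the assumptions of Theorem \ref{thm:main}, every $2D$-Lipschitz function $w$ on $S$ satisfies
\[
|w(u)-w(u')|\le 90\sqrt{\kappa DM\,\cB(w)}\;\norm{u-u'}^{(1-s)/2},\qquad u,u'\in S.
\]
\end{proposition}

Delalande and M\'erigot \cite{dm} proved that the dual objective is strongly convex with respect to the variance of the potential. Proposition \ref{prop:holder} replaces the variance by a H\"older norm. A H\"older ball of exponent $(1-s)/2$ on a set of dimension $s$ has a finite entropy integral when $s<1/2$. The empirical process on $\{\cB\le\delta^2\}$ is then of order $\delta/\sqrt n$, as it would be in a finite-dimensional problem.

Assumption \eqref{eq:class} excludes heavy tails and pairs with separated supports. The next result covers both, at a small cost in the rate.

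\begin{theorem}\label{thm:general}
Suppose that $p\le g$ for some integrable $g$ with $V(g)\le A$. Suppose also that $S\subset B(0,1)$ can be partitioned into $K$ Borel sets of diameter at most $r$. Then for every $L>0$,
\[
\E\err\le 2K\Big(\sqrt{K/N}+P(\norm x>L)\Big)+r+6\sqrt{ArL}.
\]
In particular, if $Q=Q_\circ$ and $p(x)\le b(1+\norm x)^{-d-\nu}$ for some $b,\nu>0$, then for $n\ge2$,
\[
\E\Big[\err+|\REn^2-\RE^2|\Big]\le n^{-1/2}\exp\big(C_{d,b,\nu}\sqrt{\log n}\big).
\]
\end{theorem}

The proof is in Section \ref{pf:general}. The target $Q_\circ$ depends on neither $n$ nor $P$. The last bound applies, for example, to all finite mixtures of nondegenerate Gaussian and multivariate Cauchy laws.

\begin{remark}\label{rem:price}
Changing the target changes the population statistic, as regularization does. A fractal target gives less weight than the cube to fine differences between $P_X$ and $P_Y$, and the exponent $\gamma_d$ in Theorem \ref{thm:sep}(c) deteriorates with $d$. Our results therefore do not say that every change of a given Wasserstein size can be detected at a dimension-free rate. No fixed direction of change is lost, however. If $P_X=(1+th)P$ and $P_Y=(1-th)P$ with $h$ bounded, centered and nonzero, then $\RE$ is a positive multiple of $|t|$, by \eqref{eq:fourier} and Theorem \ref{thm:sep}(a).
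\end{remark}

\subsection{Guarantees for the Sliding Window}

In the setting of Section \ref{sec:cpd}, let $z_t$ be the squared sample rank energy with target $Q_\star$. Fix $0<\alpha\le1/e$, and let $\eta$ be the $(1-\alpha/T)$-quantile of the null law of $\REn^2$. By Theorem \ref{thm:sep}(b), $\eta$ depends only on $d$, $n$ and $\alpha/T$.

\begin{corollary}\label{cor:cpd}
Suppose that all segment laws are absolutely continuous. With probability at least $1-\alpha$, no window contained in one segment raises an alarm.

Suppose further that all segment densities satisfy \eqref{eq:class} with the same $g$ and $\kappa$. Then with probability at least $1-\alpha$,
\[
\max_{n\le t\le T-n}\big|z_t-\RE(P_t^-,P_t^+)^2\big|\le\Delta:=C\sqrt{\frac{\kappa AD\,d\,(d+\log(T/\alpha))}{n}},
\]
and on this event an alarm is raised at every $t$ with $\RE(P_t^-,P_t^+)^2>2\Delta$.
\end{corollary}

\begin{proof}
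Both probability bounds follow from a union bound over $t$, using Theorems \ref{thm:sep}(b) and \ref{thm:main}. Applying Theorem \ref{thm:main} to an i.i.d.\ sample from one segment law gives $\eta\le\Delta$, and the last claim follows.
\end{proof}

A change with $\RE^2\ge\delta$ is thus detected with a window of order $\delta^{-2}\log T$, up to factors polynomial in $d$ and $\kappa AD$. With the cube as target, Theorem \ref{thm:cube}(b) shows that the corresponding task needs a window of order at least $\delta^{-d/4}$, whichever test is used.

\section{Conclusion and Future Work}

Exact distribution-freeness, injectivity and a parametric rate can be obtained together in every dimension, without regularization. It suffices to draw the reference points from a Cantor measure. With the cube and $d\ge3$, no estimator attains the parametric rate.

We have not found the critical dimension of the target. Theorem \ref{thm:main} covers $s<1/2$. Under the null, $\err$ is at least the $W_1$ distance between two independent empirical measures of $Q$. This is of order at least $n^{-1/s}$ when $Q(B(u,r))\lesssim r^s$ \cite{dudley}, so the sample ranks cannot converge at the parametric rate if $s>2$. The range $1/2\le s\le2$ is open, as is a central limit theorem under fixed alternatives. We also have not compared the targets on real data. Such a comparison would help in choosing the scales $r_k$, which control the trade-off in Remark \ref{rem:price}.

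\begin{thebibliography}{99}

\bibitem{bansil} M.~Bansil and J.~Kitagawa. Quantitative stability in the geometry of semi-discrete optimal transport. \emph{International Mathematics Research Notices}, 2022.

\bibitem{cghh} V.~Chernozhukov, A.~Galichon, M.~Hallin, and M.~Henry. Monge--Kantorovich depth, quantiles, ranks and signs. \emph{Annals of Statistics}, 45:223--256, 2017.

\bibitem{chizat} L.~Chizat, P.~Roussillon, F.~L\'eger, F.-X. Vialard, and G.~Peyr\'e. Faster Wasserstein distance estimation with the Sinkhorn divergence. \emph{Advances in Neural Information Processing Systems}, 33, 2020.

\bibitem{dbs} N.~Deb, B.~B. Bhattacharya, and B.~Sen. Pitman efficiency lower bounds for multivariate distribution-free tests based on optimal transport. arXiv:2104.01986, 2021.

\bibitem{debsen} N.~Deb and B.~Sen. Multivariate rank-based distribution-free nonparametric testing using measure transportation. \emph{Journal of the American Statistical Association}, 118:192--207, 2023.

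\bibitem{dm} A.~Delalande and Q.~M\'erigot. Quantitative stability of optimal transport maps under variations of the target measure. \emph{Duke Mathematical Journal}, 172, 2023.

\bibitem{dudley} R.~M. Dudley. The speed of mean Glivenko--Cantelli convergence. \emph{Annals of Mathematical Statistics}, 40:40--50, 1969.

\bibitem{gigli} N.~Gigli. On the inverse implication of Brenier--McCann theorems and the structure of $(\mathcal P_2(M),W_2)$. \emph{Methods and Applications of Analysis}, 18:127--158, 2011.

\bibitem{gms} A.~Gonz\'alez-Sanz, G.~Mordant, and S.~Sheng. Empirical optimal transport potentials: fast rates and a functional central limit theorem. arXiv:2608.00649, 2026.

\bibitem{hallin} M.~Hallin, E.~del Barrio, J.~Cuesta-Albertos, and C.~Matr\'an. Distribution and quantile functions, ranks and signs in dimension $d$: a measure transportation approach. \emph{Annals of Statistics}, 49:1139--1165, 2021.

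\bibitem{hsm} S.~Hundrieser, T.~Staudt, and A.~Munk. Empirical optimal transport between different measures adapts to lower complexity. \emph{Annales de l'Institut Henri Poincar\'e, Probabilit\'es et Statistiques}, 60, 2024.

\bibitem{hutter} J.-C. H\"utter and P.~Rigollet. Minimax estimation of smooth optimal transport maps. \emph{Annals of Statistics}, 49:1166--1194, 2021.

\bibitem{kono} H.~Kono. Central limit theorems for optimal transport functionals. arXiv:2610.27857, 2026.

\bibitem{lns} O.~Lepski, A.~Nemirovski, and V.~Spokoiny. On estimation of the $L_r$ norm of a regression function. \emph{Probability Theory and Related Fields}, 113:221--253, 1999.

\bibitem{manole} T.~Manole, S.~Balakrishnan, J.~Niles-Weed, and L.~Wasserman. Plugin estimation of smooth optimal transport maps. \emph{Annals of Statistics}, 52, 2024.

\bibitem{masud} S.~B. Masud, M.~Werenski, J.~M. Murphy, and S.~Aeron. Multivariate soft rank via entropy-regularized optimal transport: sample efficiency and generative modeling. \emph{Journal of Machine Learning Research}, 24, 2023.

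\bibitem{mccann95} R.~J. McCann. Existence and uniqueness of monotone measure-preserving maps. \emph{Duke Mathematical Journal}, 80, 1995.

\bibitem{mccann97} R.~J. McCann. A convexity principle for interacting gases. \emph{Advances in Mathematics}, 128:153--179, 1997.

\bibitem{nwr} J.~Niles-Weed and P.~Rigollet. Estimation of Wasserstein distances in the spiked transport model. \emph{Bernoulli}, 28, 2022.

\bibitem{pdn} A.-A. Pooladian, V.~Divol, and J.~Niles-Weed. Minimax estimation of discontinuous optimal transport maps: the semi-discrete case. \emph{International Conference on Machine Learning}, 2023.

\bibitem{ruan} Y.~Ruan. Sharp conditioning and quantitative stability of optimal transport. arXiv:2610.07577, 2026.

\bibitem{sgk} R.~Sadhu, Z.~Goldfeld, and K.~Kato. Stability and statistical inference for semidiscrete optimal transport maps. \emph{Annals of Applied Probability}, 34, 2024.

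\bibitem{stromme} A.~J. Stromme. Minimum intrinsic dimension scaling for entropic optimal transport. arXiv:2306.03398, 2023.

\bibitem{szekely} G.~J. Sz\'ekely and M.~L. Rizzo. Energy statistics: a class of statistics based on distances. \emph{Journal of Statistical Planning and Inference}, 143:1249--1272, 2013.

\bibitem{vershynin} R.~Vershynin. \emph{High-Dimensional Probability}. Cambridge University Press, 2018.

\bibitem{source} M.~Werenski, S.~B. Masud, J.~M. Murphy, and S.~Aeron. On rank energy statistics via optimal transport: continuity, convergence, and change point detection. arXiv:2302.07964, 2023.

\bibitem{zajicek} L.~Zaj\'i\v{c}ek. On the differentiation of convex functions in finite and infinite dimensional spaces. \emph{Czechoslovak Mathematical Journal}, 29:340--348, 1979.

\end{thebibliography}

\appendix

\section{Approaches to the Curse of Dimensionality}

Faster rates for OT maps have been obtained by assuming smoothness \cite{hutter,manole} and by regularizing \cite{masud,source,stromme}. For the unregularized empirical problem, fast rates for the potentials are proved in \cite{gms}, and central limit theorems for functionals of the transport in dimensions two and three are proved in \cite{kono}. The effect of the target on the Pitman efficiency of rank tests is studied in \cite{dbs}.

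The closest work exploits a simple target. Hundrieser, Staudt and Munk \cite{hsm} showed that the empirical OT \emph{cost} adapts to the less complex of the two measures, and Stromme \cite{stromme} proved related results for entropic OT. For finitely supported targets, the unregularized map can be estimated at a rate that does not depend on $d$ \cite{pdn,sgk}. The constants there depend on the number of atoms, and the map is piecewise constant. Theorem \ref{thm:main} applies to nonatomic targets, including targets with injective rank maps.

Several of our tools are borrowed. The lower bound uses moment matching \cite{lns}, which was applied to Wasserstein distances in \cite{nwr}. The path counting in Theorem \ref{thm:general} adapts an acyclicity argument of Bansil and Kitagawa \cite{bansil} for finite targets. Lemma \ref{lem:gap} is an $L^1$ variant of known inequalities that bound the error of a map by a duality gap; see \cite{ruan} and the references there.

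\section{Proofs from Section \ref{sec:main}}

Three auxiliary lemmas used below are proved in Section \ref{sec:technical}.

\subsection{Proof of Theorem \ref{thm:cube}}\label{pf:cube}

\begin{proof}
Implicit constants in this proof may depend on $d$.

\emph{A family with explicit rank maps.} For small $h$, take all balls $B(c,h)$ with $c\in2h\mathbb Z^d$ that lie in the slab $[1/3,2/3]\times[0,1]^{d-1}$. Their number is of order $h^{-d}$ and at most $h^{-d}$. On the unit ball, let $\chi(z)=1$ for $\norm z^d\le1/2$ and $\chi(z)=-1$ otherwise. Let $\zeta(z)=\frac14\operatorname{sign}(z_1)\mathbf 1\{\norm z^d\le1/2\}$. Extend both functions by zero, and note that both have integral zero. On the cube, put
\[
m(x)=\tfrac14\big(\mathbf 1\{x_1>2/3\}-\mathbf 1\{x_1<1/3\}\big).
\]
For parameters $\theta_c\in[0,1/4]$ and $\sigma_c\in[-1,1]$, give $P_X$ and $P_Y$ the densities $p+q$ and $p-q$, where
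\[
p(x)=1+\sum_c\theta_c\,\chi\Big(\frac{x-c}h\Big),\qquad q(x)=m(x)+\sum_c\sigma_c\,\zeta\Big(\frac{x-c}h\Big).
\]
This pair belongs to $\mathcal C_d$.

Consider the map that is the identity outside the balls and, inside each ball, is the increasing radial map carrying $p$ to Lebesgue measure. It is a bi-Lipschitz gradient with positive definite Jacobian almost everywhere, so it is the rank map. On the inner half of $B(c,h)$ it is the dilation about $c$ with factor $(1+\theta_c)^{1/d}$. Hence
\[
\mu=2m\,dx+\sum_c\sigma_c\mu_c,
\]
where $\mu_c$ is supported in $B(c,h)$, has total mass zero and total variation $O(h^d)$, and satisfies
\begin{equation}\label{eq:dipole}
\int u\,d\mu_c(u)=b_d\,h^{d+1}(1+\theta_c)^{1/d}e_1
\end{equation}
for a constant $b_d>0$.

Let $W(u)=-2\int\norm{u-u'}\,m(u')\,du'$. Since $d\ge2$, the second derivatives of $W$ are bounded. On the slab,
\[
\partial_1W(u)=2\int\frac{u_1'-u_1}{\norm{u-u'}}\,m(u')\,du'
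\]
is positive, and by compactness it is bounded away from zero. Since $\mu_c$ and $\mu_{c'}$ have mass zero,
\[
\Big|\iint\norm{u-u'}\,d\mu_c\,d\mu_{c'}\Big|\lesssim\frac{h^{2d+2}}{h+\norm{c-c'}},
\]
and the sum of these bounds over $c,c'$ is $O(h^2)$. Expanding \eqref{eq:fourier} therefore gives
\begin{equation}\label{eq:expansion}
\RE^2=E_0+2b_dh^{d+1}\sum_c\partial_1W(c)\,\sigma_c(1+\theta_c)^{1/d}+O(h^2),
\end{equation}
where $E_0$ does not depend on the parameters.

\emph{Proof of (a).} Fix an integer $\ell\ge1$. Let the $j_c$ be independent $\mathrm{Binomial}(\ell,1/2)$ variables. Define two priors, one for each choice of sign, by $\theta_c=j_c/(4\ell)$ and $\sigma_c=\pm(-1)^{j_c}$. For smooth $F$, the number $\E[(-1)^{j_c}F(\theta_c)]$ is a multiple of an $\ell$-th finite difference. It is therefore a nonzero multiple of $F^{(\ell)}$ at some point of $[0,1/4]$. It vanishes for polynomials of degree less than $\ell$, and it does not vanish for $F(\theta)=(1+\theta)^{1/d}$. By \eqref{eq:expansion} and Chebyshev's inequality, under the two priors
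\[
\RE^2=E_0\pm\Delta_h+o_{\mathbb P}(h),\qquad |\Delta_h|\ge c_{d,\ell}\,h .
\]

Suppose that $n_c$ observations lie in $B(c,h)$. Their factor in the likelihood is a polynomial in $(\theta_c,\sigma_c)$ of degree at most $n_c$. Its part that is even in $\sigma_c$ has the same mean under both priors. Its odd part has degree at most $n_c-1$ in $\theta_c$, so it has mean zero if $n_c\le\ell$. The two marginal laws of the data thus agree on $\{\max_cn_c\le\ell\}$. Each observation falls in a given ball with probability at most $(2h)^d$. The total variation distance between the two marginal laws is therefore at most
\begin{equation}\label{eq:tv}
h^{-d}\big(2n(2h)^d\big)^{\ell+1}.
\end{equation}
For $h=n^{-(1+2/\ell)/d}$ this tends to zero. Under one of the priors, any estimator then errs by at least $|\Delta_h|/2$ with probability at least $1/2-o(1)$. Choosing $\ell$ with $2/(\ell d)<\gamma$ proves (a).

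\emph{Proof of (b).} Replace $m$ by zero and take $\ell=1$. Compare the prior $\sigma_c=(-1)^{j_c}$ with the null prior $\sigma_c=0$, keeping $\theta_c=j_c/4$ in both. Since $\E\sigma_c=0$, the bound \eqref{eq:tv} still holds. It is at most $1/4$ when $h$ is a small multiple of $n^{-2/d}$. Under the first prior, \eqref{eq:dipole} gives $|\int u_1\,d\mu|\gtrsim h$ with probability tending to one.

By \eqref{eq:fourier} and the Cauchy--Schwarz inequality, every smooth compactly supported $H$ satisfies
\begin{equation}\label{eq:sobolev}
\Big|\int H\,d\mu\Big|\le C_d\,\RE\,\Big(\int|\hat H(\omega)|^2\norm\omega^{d+1}d\omega\Big)^{1/2}.
\end{equation}
Taking $H(u)=u_1$ on the cube gives $\RE^2\gtrsim h^2$. The two error probabilities of any test thus have sum at least $3/4-o(1)$.

\emph{Proof of (c).} Rescale the target into the unit ball, which multiplies $\RE^2$ and $\REn^2$ by the same constant. By Lemma \ref{lem:identity}, the quantity $\Gamma$ defined there is bounded by a sum of empirical processes indexed by convex Lipschitz functions on a ball. The expected supremum of such a process is $O(n^{-2/d})$ for $d\ge5$ and $O(n^{-1/2}\log n)$ for $d=4$ \cite[Lemma 4]{chizat}. Lemma \ref{lem:gap}, with $g=2\cdot\mathbf 1_{[0,1]^d}$ and the best choice of $t$, gives $\E\err\lesssim\sqrt{\E\Gamma}$. Now apply Lemma \ref{lem:oracle}.
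\end{proof}

\subsection{Proof of Theorem \ref{thm:sep}}\label{pf:sep}

We first record two geometric facts. If $u,u'$ lie in the children with indices $i\ne i'$ of a cell of level $j$, then
\[
\norm{u-u'-(r_j-r_{j+1})(a_i-a_{i'})}\le2r_{j+1}.
\]
Since $\norm{a_i-a_{i'}}^2=2+2/d$, this gives $\norm{u-u'}\ge r_j$. In particular, distinct cells of level $k$ are at distance at least $r_k$.

For a unit vector $e$, the numbers $\ip e{a_i}$ have mean zero and variance $1/d$, so their range is at least $2/\sqrt d$. Hence, if one point is chosen in each child, two of the chosen points satisfy
\begin{equation}\label{eq:nonflat}
\ip e{u-u'}\ge\frac{2(r_j-r_{j+1})}{\sqrt d}-2r_{j+1}\ge\frac{r_j}{\sqrt d}.
\end{equation}

\begin{lemma}\label{lem:wide}
Let $\phi$ be convex, $D>0$ and $0<\delta\le1$. Call a cell \emph{wide} if it contains $\nabla\phi(x)$ and $\nabla\phi(y)$ for some $x,y\in B(0,D)$ with $\norm{x-y}>\delta D$. With $k_0=\lceil\log_8(16\sqrt d/\delta)\rceil$, the wide cells of level $k\ge k_0$ have total mass at most
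\[
\Big(\frac{60\sqrt d}\delta\Big)^{2d}\Big(\frac d{d+1}\Big)^{k-k_0}.
\]
\end{lemma}

\begin{proof}
Put $\rho=\delta D/(20\sqrt d)$, and take a $\rho$-net of $B(0,D)$ with at most $(60\sqrt d/\delta)^d$ points. For each wide cell of level $k$, fix a pair $(x,y)$ as in the statement. Assign to the cell a pair of net points $(\bar x,\bar y)$ within $\rho$ of $x$ and $y$. Then $\norm{\bar x-\bar y}\ge\delta D/2$.

Consider two cells assigned to the same $(\bar x,\bar y)$, with pairs $(x,y)$ and $(x',y')$. Put $u=\nabla\phi(x)$ and $u'=\nabla\phi(x')$. Monotonicity of $\nabla\phi$ gives $\ip{x-y'}{u-\nabla\phi(y')}\ge0$. Since $\norm{\nabla\phi(y')-u'}\le2r_k$, it follows that
\[
\ip{\bar x-\bar y}{u-u'}\ge-4Dr_k-2\rho\norm{u-u'}.
\]
The same holds with $u$ and $u'$ exchanged. For $e=(\bar x-\bar y)/\norm{\bar x-\bar y}$ we obtain
\[
|\ip e{u-u'}|\le\frac{8r_k}\delta+\frac{\norm{u-u'}}{5\sqrt d}.
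\]

Suppose that both cells lie in one cell of level $j\le k-k_0$. Then $r_k\le\delta r_j/(16\sqrt d)$ and $\norm{u-u'}\le2r_j$, so the right side is at most $0.9\,r_j/\sqrt d$. By \eqref{eq:nonflat}, the cells assigned to $(\bar x,\bar y)$ miss at least one child of every cell of level $j\le k-k_0$. Their total mass is thus at most $(d/(d+1))^{k-k_0}$. Summing over $(\bar x,\bar y)$ completes the proof.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{thm:sep}}]
(a) For fixed $D$ and $\delta$, the points of $S$ that lie in a wide cell at every level form a Borel set. It is $Q$-null by Lemma \ref{lem:wide}. Let $S_0$ be the union of these sets over all positive integers $D$ and $1/\delta$. Every point of $S$ with two preimages under $\R$ belongs to $S_0$. So $\R$ is injective on $\R^{-1}(S\setminus S_0)$, which has full measure under $P$, and hence under $P_X$ and $P_Y$. An injective Borel map has a Borel inverse on its image. Therefore $\mu=0$ if and only if $P_X=P_Y$, and \eqref{eq:fourier} gives the claim.

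(b) The $U_j$ are almost surely distinct. Given them, two assignments have equal cost only when $(Z_1,\dots,Z_N)$ lies in a hyperplane, so the optimal assignment is almost surely unique. By exchangeability of the $Z_i$, the sample ranks are a uniformly random permutation of the $U_j$.

(c) Let $0<\delta\le1$. By Lemma \ref{lem:wide}, there is $k\le C_d\log(2/\delta)$ such that the wide cells of level $k$ have mass at most $\delta$. Let $F$ be $1$-Lipschitz with $F(0)=0$. For each cell $I$ of level $k$, let $F_I$ be the value of $F$ at some point of $\R^{-1}(I)\cap B(0,D)$. Then
\[
\Big|\int F\,d(P_X-P_Y)-\sum_IF_I\,\mu(I)\Big|\le2\sum_I\int_{\R^{-1}(I)}|F-F_I|\,dP\le6\delta D .
\]
The cells are $r_k$-separated and $|F_I|\le D$. So there is a smooth $H$, supported in $B(0,2)$ and equal to $F_I$ on each $I$, whose derivatives of order at most $d+1$ are bounded by $C_dDr_k^{-d-1}$. For $Q_\star$ we have $r_k^{-d-1}\le(2/\delta)^{C_d}$. By \eqref{eq:sobolev},
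\[
W_1(P_X,P_Y)\le6\delta D+C_dD(2/\delta)^{C_d}\,\RE .
\]
Since $\RE\le2$, optimizing over $\delta$ proves (c).
\end{proof}

\subsection{Proofs of Proposition \ref{prop:holder} and Theorem \ref{thm:main}}\label{pf:main}

We use the following fact from \cite{mccann97}. Let $\mathcal T$ be the optimal map between compactly supported densities $p_0$ and $p_1$, and put $\mathcal T_t=(1-t)\,\mathrm{Id}+t\mathcal T$ for $t\in[0,1]$. Then $\mathcal T_t\#p_0$ has a density $p_t$, and
\[
p_t(\mathcal T_t(x))\le p_0(x)^{1-t}p_1(\mathcal T(x))^t\quad\text{for $p_0$-almost every $x$.}
\]
In particular, a log-concave function that dominates $p_0$ and $p_1$ also dominates $p_t$ almost everywhere.

\begin{proof}[\textbf{Proof of Proposition \ref{prop:holder}}]
Put $b=f_w-w\circ\R\ge0$, so that $\cB(w)=\int b\,dP$.

\emph{Step 1: a bound along segments.} Let $\phi$ be differentiable at $x$ and $y$. Then $\R(x)$ attains the first maximum in \eqref{eq:potentials}. Choosing $u=\R(x)$ in the definition of $f_w(y)$ gives
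\begin{align*}
f_w(y)&\ge w(\R(x))-\big[\phi(y)-\phi(x)-\ip{y-x}{\R(x)}\big]\\
&\ge w(\R(x))-\ip{y-x}{\R(y)-\R(x)}.
\end{align*}
Equivalently, $w(\R(x))-w(\R(y))\le b(y)+\ip{y-x}{\R(y)-\R(x)}$.

Apply this to consecutive points $x_j=x+\frac jJ(y-x)$, $0\le j\le J$, assuming that $\phi$ is differentiable at each of them. The inner products telescope, and we obtain
\begin{equation}\label{eq:segment}
w(\R(x))-w(\R(y))\le\sum_{j=1}^Jb(x_j)+\frac1J\ip{y-x}{\R(y)-\R(x)}.
\end{equation}
The last term involves only the ranks of the endpoints, whatever values $\R$ takes between them.

\emph{Step 2: averages over nearby sets.} Let $E,F\subset S$ have mass at least $q>0$, and suppose that $\norm{u-u'}\le\ell$ for all $u\in E$ and $u'\in F$. Write $w_E$ and $w_F$ for the $Q$-averages of $w$ over these sets.

The conditional laws $P(\,\cdot\mid\R\in E)$ and $P(\,\cdot\mid\R\in F)$ have densities at most $g/q$. Draw $(x,y)$ from their optimal coupling. By the fact quoted above, each $x_j$ has a density at most $g/q\le\kappa p/q$. In particular, $\phi$ is almost surely differentiable at every $x_j$. Taking expectations in \eqref{eq:segment},
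\[
w_E-w_F\le Ja+\frac cJ,\qquad\text{where } a=\frac{\kappa\cB(w)}q,\quad c=2D\ell .
\]
If $0<a<c$, take $J=\lceil\sqrt{c/a}\rceil$. If $a=0$, let $J\to\infty$. If $a\ge c$, use instead the Lipschitz bound $w_E-w_F\le c$. In each case $w_E-w_F\le3\sqrt{ac}$. By symmetry,
\begin{equation}\label{eq:averages}
|w_E-w_F|\le3\sqrt{2\kappa D\,\cB(w)\,\ell/q}.
\end{equation}

\emph{Step 3: summing over scales.} Let $r=\norm{u-u'}>0$ and $\beta=(1-s)/2>1/4$. Apply \eqref{eq:averages} to $B(u,r)\cap S$ and $B(u',r)\cap S$, with $\ell=3r$ and $q=r^s/M$. For each $k\ge1$, apply it also to the balls of radii $2^{1-k}r$ and $2^{-k}r$ about $u$, with $\ell=3\cdot2^{-k}r$ and $q=(2^{-k}r)^s/M$. Do the same about $u'$. Since $w$ is continuous, these averages converge to $w(u)$ and $w(u')$. Therefore
\[
|w(u)-w(u')|\le3\sqrt{6\kappa DM\,\cB(w)}\,\Big(1+2\sum_{k\ge1}2^{-k\beta}\Big)r^\beta\le90\sqrt{\kappa DM\,\cB(w)}\;r^\beta. \qedhere
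\]
\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{thm:main}}]
We use $\Gamma$, $\bX$ and $v$ from Lemma \ref{lem:identity}. Keep $\beta=(1-s)/2$ and fix $u_0\in S$. Let $\mathcal H_\lambda$ be the set of functions $w$ on $S$ with $w(u_0)=0$ and $|w(u)-w(u')|\le\lambda\norm{u-u'}^\beta$. These functions are bounded by $2\lambda$.

\emph{Step 1: the empirical process on a H\"older ball.} By regularity, a maximal subset of $S$ with pairwise distances greater than $r$ has at most $M(2/r)^s$ points. For $0<\epsilon\le4$, take $r=(\epsilon/4)^{1/\beta}$. Round the values of $w\in\mathcal H_1$ on this subset down to multiples of $\epsilon/2$. Two functions with the same rounded values differ by at most $\epsilon$ everywhere. The covering numbers of $\mathcal H_1$ in the supremum norm therefore satisfy
\[
\log\mathcal N(\mathcal H_1,\epsilon)\le2^sM(4/\epsilon)^{s/\beta}\log(16/\epsilon).
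\]
Since $s<1/2$, we have $s/\beta<2$, and hence $\int_0^4\sqrt{\log\mathcal N(\mathcal H_1,\epsilon)}\,d\epsilon\le C_s\sqrt M$.

We have $\bX(0)=0$ and $\norm{f_w-f_{w'}}_\infty\le\norm{w-w'}_\infty$. By Hoeffding's inequality, $\bX(w)-\bX(w')$ is subgaussian with variance proxy $2\norm{w-w'}_\infty^2/N$. The tail form of Dudley's inequality \cite[Theorem 8.1.6]{vershynin} now gives, with probability at least $1-2e^{-y}$,
\begin{equation}\label{eq:dudley}
\sup_{w\in\mathcal H_\lambda}|\bX(w)|\le\lambda\delta,\qquad\delta=C_s\sqrt{(M+y)/N}.
\end{equation}

\emph{Step 2: localization.} Put $\Lambda=90\sqrt{\kappa DM}$ and $\lambda_j=2^j\Lambda^2\delta$. Apply \eqref{eq:dudley} to $\lambda_j$, with $y+j$ in place of $y$. With probability at least $1-4e^{-y}$,
\[
\sup_{w\in\mathcal H_{\lambda_j}}|\bX(w)|\le\lambda_j\delta\sqrt{1+j}\qquad\text{for all }j\ge0 .
\]
Work on this event, and let $j\ge0$ be the least integer with $\Lambda\sqrt{\cB(v)}\le\lambda_j$. The function $v$ is $2D$-Lipschitz, so Proposition \ref{prop:holder} gives $v-v(u_0)\in\mathcal H_{\lambda_j}$. Adding a constant to $v$ does not change $\bX(v)$. By Lemma \ref{lem:identity},
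\[
\Gamma+\cB(v)=\bX(v)\le\lambda_j\delta\sqrt{1+j}.
\]
If $j\ge1$, then $\cB(v)>\lambda_j^2/(4\Lambda^2)$. Since $\Gamma\ge0$, this forces $2^j<4\sqrt{1+j}$, so $j\le2$. In all cases
\[
\Gamma\le\Gamma_0:=7\Lambda^2\delta^2\le C_s\,\frac{\kappa DM(M+y)}N .
\]

\emph{Step 3: from the gap to the ranks.} By Lemma \ref{lem:gap}, for every $t>0$,
\[
\err\le\sqrt{2\pi}\,\Big(\frac\Gamma t+\frac1N\sum_i\omega_t(Z_i)\Big).
\]
Take the deterministic value $t=\sqrt{\Gamma_0/A}$. The variables $\omega_t(Z_i)$ are independent and lie in $[0,\sqrt d]$, and their average has mean at most $At/2$. By Bernstein's inequality, the average is at most $At+C\sqrt d\,y/N$ with probability at least $1-e^{-y}$. Thus
\[
\err\le C\sqrt{A\Gamma_0}+C\sqrt d\,y/N .
\]
Integration by parts gives $d\le d\int g=\int g\operatorname{div}(x)\,dx\le AD$. Since $\kappa,M\geq1$, the second term is within the claimed bound when $y\le N$. When $y>N$, the claim for $\err$ is trivial because $\err\le2$.

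Lemma \ref{lem:oracle} transfers the bound to $|\REn^2-\RE^2|$. The total failure probability is at most $6e^{-y}$, and replacing $y$ by $y+2$ proves the first assertion.

For \eqref{eq:headline}, take $g=2\cdot\mathbf 1_{[0,1]^d}$, $\kappa=4$, $A=4d$, $D=\sqrt d$, $s=1/3$ and $M=2d+2$, and integrate the tail bound.
\end{proof}

\subsection{Proof of Theorem \ref{thm:general}}\label{pf:general}

\begin{proof}
Put $V_i=\R(Z_i)$, and relabel the reference points so that $U_i=\Rn(Z_i)$. Form a directed multigraph whose vertices are the $K$ sets of the partition. For each $i$ with $\norm{Z_i}\le L$, draw an edge from the set containing $V_i$ to the set containing $U_i$. Let $N_0$ be the number of omitted indices.

Remove directed cycles, including loops, until none is left. The remaining edges split into directed paths, each with at most $K-1$ edges. The number of paths is the sum over the vertices of the positive part of out-degree minus in-degree. This is at most
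\[
N_0+\frac12\sum_I\big|\#\{i:V_i\in I\}-\#\{i:U_i\in I\}\big|,
\]
where $I$ ranges over the partition. Both counts have mean $NQ(I)$ and variance at most $NQ(I)$, and they are independent. The sum over $I$ thus has mean at most $\sqrt{2NK}$. So the expected fraction of indices that lie on no removed cycle is at most $K(\sqrt{K/N}+P(\norm x>L))$. For each of them, $\norm{U_i-V_i}\le2$.

Now consider a removed cycle, with edges labeled $1,\dots,\ell$ cyclically. Then $\norm{U_j-V_{j+1}}\le r$ for each $j$. Let $G$ be the gap defined in \eqref{eq:gap}. Since $G(Z_j,V_j)=0$,
\begin{align*}
\sum_jG(Z_j,V_{j+1})&=\sum_j\ip{Z_j}{V_j-V_{j+1}}\\
&\le\sum_j\ip{Z_j}{U_{j-1}-U_j}+2rL\ell\le2rL\ell .
\end{align*}
The last step uses the optimality of the sample assignment. Lemma \ref{lem:gap} gives
\[
\norm{U_j-V_j}\le r+\sqrt{2\pi}\,\big(G(Z_j,V_{j+1})/t+\omega_t(Z_j)\big).
\]
The cycles therefore contribute at most $r+\sqrt{2\pi}\,(2rL/t+At/2)$ to $\E\err$. Optimizing over $t$ proves the first assertion.

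For the second, the function $g(x)=b(1+\norm x)^{-d-\nu}$ has finite $V(g)$, and $P(\norm x>L)\le C_{d,b,\nu}L^{-\nu}$. Take $L=N^{1/\nu}$. Partition $S$ into the cells of the first level $k$ with $2r_k\le1/(NL)$. For $Q_\circ$ we have $k\le C_\nu\sqrt{\log N}$ and $K=(d+1)^k$. The first assertion and Lemma \ref{lem:oracle} complete the proof.
\end{proof}

\section{Additional Technical Results}\label{sec:technical}

In this section $S\subset B(0,1)$. We may assume that $\phi$ is finite and $1$-Lipschitz on $\Rd$. For compactly supported $P$ we use \eqref{eq:potentials}. In general, we replace $\phi$ by the supremum of its tangent planes at the points where $\nabla\phi\in S$, which changes $\R$ only on a $P$-null set. With $\phi^*$ the Legendre transform, define
\begin{equation}\label{eq:gap}
G(x,u)=\phi(x)+\phi^*(u)-\ip xu\ge0 .
\end{equation}
Then $G(x,\R(x))=0$. Under \eqref{eq:potentials}, we have $\phi^*=\psi$ on $S$.

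\begin{lemma}\label{lem:gap}
Let $\xi$ be a standard Gaussian vector. For $t>0$, put $\omega_t(x)=t^{-1}\E[\phi(x+t\xi)-\phi(x)]$. Then $0\le\omega_t\le\sqrt d$, and at every point $x$ where $\phi$ is differentiable,
\[
\norm{u-\R(x)}\le\sqrt{2\pi}\,\big(G(x,u)/t+\omega_t(x)\big)\qquad\text{for all }u.
\]
If $p\le g$ and $V(g)\le A$, then $\int\omega_t\,dP\le At/2$.
\end{lemma}

\begin{proof}
The bounds on $\omega_t$ follow from Jensen's inequality and the Lipschitz property. The inequality $\phi^*(u)\ge\ip{x+t\xi}u-\phi(x+t\xi)$ can be written as
\[
t\ip\xi{u-\R(x)}\le G(x,u)+\big[\phi(x+t\xi)-\phi(x)-t\ip\xi{\R(x)}\big].
\]
The right side is nonnegative, so it also bounds the positive part of the left side. Taking expectations and using $\E\ip\xi z_+=\norm z/\sqrt{2\pi}$ gives the pointwise inequality.

Put $\phi_\tau(x)=\E\phi(x+\sqrt\tau\xi)$. This is a smooth, convex, $1$-Lipschitz function, and $t\omega_t=\frac12\int_0^{t^2}\Delta\phi_\tau\,d\tau$. Since $\Delta\phi_\tau\ge0$, integration by parts gives
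\[
\int\Delta\phi_\tau\,dP\le\int g\operatorname{div}(\nabla\phi_\tau)\,dx\le V(g)\le A .
\]
The last claim follows.
\end{proof}

\begin{lemma}\label{lem:identity}
Let $P$ be supported in $B(0,D)$, and let $P^N$ and $Q^N$ be the empirical measures of the $Z_i$ and the $U_j$. Put
\[
\Gamma=\frac1N\sum_iG(Z_i,\Rn(Z_i)),\qquad\bX(w)=\int f_w\,d(P-P^N)+\int w\,d(Q^N-Q).
\]
There is a convex $D$-Lipschitz function $\hat\psi$ such that $v=\psi-\hat\psi$ satisfies $\Gamma+\cB(v)=\bX(v)$. Moreover, $f_v+\phi$ is convex and $1$-Lipschitz.
\end{lemma}

\begin{proof}
By duality for the assignment problem, there are numbers $b_i$ such that $\hat\psi(u)=\max_i\{\ip{Z_i}u-b_i\}$ satisfies
\[
b_i+\hat\psi(\Rn(Z_i))=\ip{Z_i}{\Rn(Z_i)}\qquad\text{for all } i.
\]
The function $\hat\phi(x)=\max_{u\in S}\{\ip xu-\hat\psi(u)\}$ equals $f_v+\phi$ and has $\hat\phi(Z_i)=b_i$. Hence $G(Z_i,\Rn(Z_i))=v(\Rn(Z_i))-f_v(Z_i)$, and
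\[
\Gamma=\int v\,dQ^N-\int f_v\,dP^N.
\]
Adding the definition of $\cB(v)$ gives the identity.
\end{proof}

\begin{lemma}\label{lem:oracle}
For $y\ge1$, with probability at least $1-e^{-y}$,
\[
|\REn^2-\RE^2|\le8\err+C\sqrt{y/n}.
\]
Consequently, $\E|\REn^2-\RE^2|\le8\E\err+C/\sqrt n$.
\end{lemma}

\begin{proof}
Following \cite{source}, let $F$ be the expression for $\REn^2$ with $\R$ in place of $\Rn$. The triangle inequality gives $|\REn^2-F|\le8\err$. The mean of $F$ differs from $\RE^2$ only through the terms $i=j$ of the two within-sample sums, so $|\E F-\RE^2|\le4/n$. Changing one observation changes $F$ by at most $8/n$. The bounded differences inequality completes the proof.
\end{proof}

\end{document}
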